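# Prioritized Energy-Optimal Trajectory Generation Can Require Exponentially Many Arcs and Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trajectory generation scheme of Beaver and Malikopoulos, in which $N$ disk-shaped double-integrator agents in an obstacle-free plane minimize their energy in turn, each avoiding the agents of higher priority. We take the priority order to be fixed and each minimization to be exact and global, without speed or control bounds. First, we construct instances with $O(N)$-bit coordinates in which two agents must touch and separate $2^{\Omega(N)}$ times. This behavior persists on an open set of data. Then, we prove that it is PSPACE-hard to decide whether the scheme succeeds, and to distinguish a total energy of at most $2^{-N}$ from one of at least $1$. Both results hold for the goal assignment and priority order that the framework itself selects at the initial time. Our instances use nonzero boundary velocities and exponentially small clearances.

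## 1. INTRODUCTION

### 1.1 Motivation

A priority order replaces one planning problem for $N$ agents by $N$ problems for a single agent [2]. Beaver and Malikopoulos [1] apply this idea to minimum-energy formation control. Each agent starts from its unconstrained cubic trajectory and inserts constrained arcs until it clears every agent of higher priority. Their convergence result [1, Theorem 2] assumes that each of these single-agent problems has a solution.

Two natural improvements would be a polynomial bound on the number of arcs and an efficient test of this existence assumption. We show that the first is impossible, and that the second is impossible unless P = PSPACE. The reason is that each optimal trajectory becomes a constraint on later agents, and a sequence of such optimizations can carry out a computation.

### 1.2 Related Work

The junction conditions between arcs were developed further in [3]. The closest structural result is due to Kamm, Terpin, and D'Andrea [4]. For two jointly optimized robots with zero boundary velocities, they show that the optimum has one of eight patterns, each with at most three force-carrying contacts. Their contact-insertion planner handles very large fleets in experiments [5]. Infinitely many junctions, accumulating geometrically at one instant, are known for higher-order state constraints [6, 7]. The contacts that we construct arise from the usual second-order safety constraint and are spread evenly over the horizon.

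Prioritized planning is incomplete [8, 9], and choosing a good order can be NP-hard [10]. Joint planning in a bounded workspace is PSPACE-hard [11], even for unit disks [12]. We are not aware of a comparable lower bound for executing the energy-optimal scheme with a given order.

Reif and Sharir [13] and Sutner and Maass [14] proved PSPACE-hardness for a speed-limited body among obstacles with prescribed motions. Our instances have no obstacles and prescribe only boundary states, so all of the complexity is produced by energy minimization.

We borrow several ideas: encoding discrete data in time [13], using exponentially fine precision [15], crossing signals through perpendicular rows of bodies [12], and composing tent maps to obtain exponentially many oscillations [16]. Computing with a mechanism goes back at least to Kempe [17]. The observation that two active safety constraints determine an agent's motion is from [1, Lemma 3].

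Our contributions, for a fixed order and exact minimization, are: (1) a proof that prioritized energy-optimal trajectories can evaluate piecewise-linear circuits, (2) an exponential lower bound on the number of arcs, and (3) PSPACE-hardness of deciding success and of estimating the energy consumed.

### 1.3 Organization of This Paper

Section 2 states the problem and proves an integral estimate. Section 3 translates circuits into networks of agents, and Section 4 analyzes the optimal trajectories in these networks. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. PROBLEM FORMULATION

We consider $N$ disks of diameter $1$ over the time interval $[0,1]$. Agent $i$ has position $\mathbf p_i\in H^2([0,1];\mathbb R^2)$, control $\ddot{\mathbf p}_i$, and energy

$$E_i=\frac12\int_0^1|\ddot{\mathbf p}_i|^2\,dt .$$

An *instance* consists of a total priority order and the *boundary states* $\mathbf p_i(0),\dot{\mathbf p}_i(0),\mathbf p_i(1),\dot{\mathbf p}_i(1)$. The initial positions are pairwise more than $1$ apart, and so are the final positions. Each agent solves the following problem, which is Problem 2 of [1].

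**Problem 1.** Minimize $E_i$ subject to the boundary states and to $|\mathbf p_i(t)-\mathbf p_j(t)|\ge1$ for all $t\in[0,1]$ and all agents $j$ of higher priority.

The feasible set is weakly closed in $H^2$, and its energy sublevel sets are bounded. Thus, a minimizer exists whenever the feasible set is nonempty.

**Assumption 1.** The priority order is held fixed on $[0,1]$, and each agent selects a global minimizer of Problem 1.

In [1], priorities are computed from the current state and may change with time. Section 5.3 shows that our orders can be taken to be the ones computed at the planning time $t=0$.

**Definition 1.** A *run* selects minimizers for the agents in order of priority. It *fails* if it reaches an agent with no feasible trajectory, and it *succeeds* otherwise.

Minimizers need not be unique. Our results hold for every run.

### 2.1 Preliminaries

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The space $H_0^2$ consists of the $H^2$ functions with zero boundary states. We set

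$$\sigma(t)=8t-t^3,\qquad \beta=-\tfrac12\sigma^2,\qquad \beta^{(4)}(t)=192-180t^2\in[12,192].\tag{1}$$

For a constant vector $\mathbf V$ and fixed boundary states, the energy of $\beta\mathbf V+\mathbf y$ equals $\int(\frac12|\ddot{\mathbf y}|^2+\beta^{(4)}\mathbf V\cdot\mathbf y)$ plus a constant. The second term acts as a weight that presses an agent against its neighbors. We quantify this effect by a weighted estimate of Caccioppoli type.

**Lemma 1 (Localization).** Let $\mathbf e\in H_0^2$ be scalar or vector valued, let $\gamma>0$, and let $\omega\ge0$ be continuous. Suppose that every smooth $\phi:[0,1]\to[0,1]$ satisfies

$$\int\ddot{\mathbf e}\cdot(\phi\mathbf e)''+\gamma\int\phi|\mathbf e|\le\gamma\int\phi\,\omega .\tag{2}$$

Let $S>0$ satisfy $S\ge\|\mathbf e\|_\infty$, and put $\rho=(3S/\gamma)^{1/4}$. Then, for all $t$ and an absolute constant $C_0$,

$$|\mathbf e(t)|^2+\rho^2|\dot{\mathbf e}(t)|^2\le\frac{C_0S}{\pi\rho}\int_0^1\omega(s)\operatorname{sech}\frac{s-t}{\rho}\,ds\le C_0S\|\omega\|_\infty .\tag{3}$$

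In particular, $\|\mathbf e\|_\infty\le C_0\|\omega\|_\infty$.

*Proof.* Take $\phi(s)=\operatorname{sech}((s-t)/\rho)$, so that $|\ddot\phi|\le\phi/\rho^2$. Define

$$X_2^2=\int\phi|\ddot{\mathbf e}|^2,\qquad X_1^2=\rho^{-2}\int\phi|\dot{\mathbf e}|^2,\qquad X_0^2=\rho^{-4}\int\phi|\mathbf e|^2 .$$

The identity $\int\phi|\dot{\mathbf e}|^2=-\int\phi\,\mathbf e\cdot\ddot{\mathbf e}+\frac12\int\ddot\phi|\mathbf e|^2$ gives $X_1^2\le X_0X_2+\frac12X_0^2$. Therefore,

$$\int\ddot{\mathbf e}\cdot(\phi\mathbf e)''=X_2^2-\int\ddot\phi|\dot{\mathbf e}|^2+\int\ddot\phi\,\mathbf e\cdot\ddot{\mathbf e}\ \ge\ X_2^2-2X_0X_2-\tfrac12X_0^2\ \ge\ \tfrac12X_2^2-\tfrac52X_0^2 .$$

We also have $\gamma\int\phi|\mathbf e|\ge(\gamma/S)\int\phi|\mathbf e|^2=3X_0^2$. Hence, (2) yields $X_0^2+X_2^2\le2\gamma\int\phi\omega$.

Extend $\mathbf e$ by zero. The Sobolev inequality on $[t,t+\rho]$ bounds the left side of (3) by $C\rho^3(X_0^2+X_2^2)$. Since $\gamma\rho^4=3S$, this proves (3). For the last claim, take $S=\|\mathbf e\|_\infty$ if $\mathbf e\ne0$. ∎

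## 3. Circuits and Networks of Agents

First, we define the computations that the agents will perform. Let $\psi(y)=\max\{-y/2,\,3y/4\}$. The integer $D\ge1$ below is an absolute constant, fixed in the proof of Theorem 1.

**Definition 2.** A *circuit* with $m\ge1$ gates and integer bound $\Lambda\ge2$ describes functions $f_0,\dots,f_m$ on $[0,1]$, where $f_0(t)=t$. Each gate $g\ge1$ has one of the following forms, with $a,b<g$.

- *Affine:* $f_g=\lambda f_a+\mu f_b+\nu$, with rational coefficients of modulus at most $\Lambda$.
- *Folding:* $f_g=\psi(f_a)$.
- *Spreading,* with rational width $r\in[1/\Lambda,1]$: $f_g$ may be any $(1/r)$-Lipschitz function such that $f_g(0)=f_g(1)=2$, $f_g\ge f_a-\frac18$, and $f_g(t)\le\frac14$ whenever $f_a$ vanishes on $[t-Dr,t+Dr]\subset[0,1]$.

The input of each spreading gate must take values in $[0,1]$, whatever functions are substituted for the outputs of earlier spreading gates. A sequence obeying these rules is an *evaluation*.

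The values $f_g(0)$ and $f_g(1)$ are the same in all evaluations. Since $|y|=\frac85\psi(y)-\frac15y$, a constant number of gates computes an absolute value, a minimum, a maximum, or $\operatorname{clip}(y)=\min\{1,\max\{0,y\}\}$.

Next, we associate a *network* with the circuit. Agent $i$ has a *site* $\mathbf c_i$. A *link* $j\to i$ joins two sites at distance $1$. It has a direction $\mathbf n=\mathbf c_i-\mathbf c_j$, a constant *load* $\gamma>0$, and a *signal* $w(t)$. There are four kinds of agent.

- A *slider* has no incoming link and one outgoing link, whose signal is affine in $t$.
- A *relay* has one incoming link and at most one outgoing link, with the same direction, load, and signal. We set $\mathbf V_i=\gamma\mathbf n$ and $\boldsymbol\zeta_i=w\mathbf n$. A straight chain of relays is a *rod*.
- A *spreader* is like a relay, but its outgoing signal may differ from its incoming signal. We again set $\mathbf V_i=\gamma\mathbf n$.
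- A *joint* has one of the types in Table 1. Each of its links has load $\mathbf n\cdot\mathbf V_i$, and each outgoing link has signal $\mathbf n\cdot\boldsymbol\zeta_i$.

**Table 1.** Joints. Here $[a,b]$ is the unit vector along $(a,b)$, $|\kappa|\le\frac12$, and $0<\gamma\le1$. Links listed with signal $0$ come from sliders. Unused outgoing links are omitted.

| Type | Incoming direction: signal | $\mathbf V_i$ | $\boldsymbol\zeta_i$ | Outgoing |
|---|---|---|---|---|
| crossing | $[1,0]:x$; $[0,1]:y$ | $(1,1)$ | $(x,y)$ | $[1,0]$, $[0,1]$ |
| corner | $[1,0]:x$; $[0,1]:y$ | $(1,1)$ | $(x,y)$ | $[12,5]$ or $[5,12]$ |
| tap of gain $\kappa$ | $[1,0]:x$; $[-\kappa,1]:0$ | $(1,1)$ | $(x,\kappa x)$ | $[1,0]$, $[0,1]$ |
| sum | $[12,5]:w$; $[0,1]:y$ | $(1,1)$ | $(\frac{13w-5y}{12},y)$ | $[1,0]$ |
| fold | $[0,1]:y$; $[2,1]:0$; $[4,-3]:0$ | $(1,1)$ | $(\psi(y),y)$ | $[1,0]$ |
| unloader | $[5,12]:w$; $[2,-1]:0$ | $(\frac{17-12\gamma}5,\gamma)$ | $\frac{13}{29}(w,2w)$ | $[0,1]$ |
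| loader | $[0,1]:y$; $[2,-1]:0$ | $(1,\gamma)$ | $(y/2,y)$ | $[1,0]$ |

Let $\alpha=1/(5\Lambda)$ and $O_g=(100g,100g)$. A horizontal rod, called *bus $g$*, runs to the right from $O_g$ with load $1$ and signal $\alpha^gf_g$. Bus $0$ starts from a slider at $O_0$.

Gate $g$ reads bus $a$ through a tap on that bus and a vertical rod, or *column*, rising from the tap. We place a crossing wherever a column meets another bus. Each bus $g<m$ ends at its last tap, and is omitted if it has none. Bus $m$ ends at a relay at $O_m+(10,0)$, which we call the *output agent*. The gates are built as follows.

- *Affine.* A corner at $O_g-(12,5)$ receives a slider with signal $\nu\alpha^g$ and a column from bus $a$ with gain $\frac{12}5\lambda\alpha^{g-a}$. A rod of length $13$ joins it to a sum at $O_g$. The sum also receives a column from bus $b$ with gain $-\frac{12}5\mu\alpha^{g-b}$.
- *Folding.* A fold at $O_g$ receives a column from bus $a$ with gain $\alpha^{g-a}$.
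- *Spreading.* A corner at $O_g-(5,14)$ receives a slider with signal $0$ and a column from bus $a$ with gain $\frac{29}{12}\alpha^{g-a}$. A rod of length $13$ joins it to an unloader at $O_g-(0,2)$. This is followed by a spreader at $O_g-(0,1)$ and a loader at $O_g$. The spreader receives $2\alpha^gf_a$ and emits $2\alpha^gf_g$. Its load $\gamma$ is chosen in Section 4.

All gains have modulus below $\frac12$. By Table 1, the loads are positive and agree at the two ends of each rod, and gate $g$ delivers $\alpha^gf_g$ to its bus. The network has $N_0=O(m^2)$ agents. If each gate reads only the two preceding functions, then $N_0=O(m)$.

**Lemma 2 (Network Properties).**

(a) Unlinked sites are at least $1.04$ apart. Every link satisfies $\mathbf n\cdot\mathbf d\ge1$, where $\mathbf d=(5,5)$.

(b) Every signal is $1$-Lipschitz and has modulus at most $1$.

(c) At a joint with incoming directions $\mathbf n_j$ and signals $w_j$, we have $\mathbf n_j\cdot\boldsymbol\zeta_i\ge w_j$. Moreover, if $\mathbf n_j\cdot\boldsymbol\xi\ge w_j$ for all $j$, then

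$$\mathbf V_i\cdot(\boldsymbol\xi-\boldsymbol\zeta_i)\ge c\,|\boldsymbol\xi-\boldsymbol\zeta_i| .\tag{4}$$

*Proof.* (a) The rays from a joint toward its neighbors make angles greater than $63^\circ$. Points at positive integer distances on two such rays are at least $2\sin31.5^\circ>1.04$ apart. The only joints less than $12$ apart are the unloader and loader of one gate. Their sliders lie at $O_g+[-2,1]-(0,2)$ and $O_g+[-2,1]$, and each is more than $1.05$ from every site to which it is not linked. All other pairs are separated by the spacing of the buses and columns. The second claim follows from Table 1.

(b) We use induction on $g$. For an affine gate, the modulus and Lipschitz constant of $\alpha^gf_g$ are at most $3\alpha\Lambda<1$. Folding does not increase either quantity. For a spreading gate, $|f_g|\le2+\Lambda\le2\Lambda$, so both quantities are at most $4\alpha\Lambda<1$ for $2\alpha^gf_g$. The bounds for the columns and oblique rods follow from their gains.

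(c) At a joint with two incoming links, $\mathbf n_j\cdot\boldsymbol\zeta_i=w_j$ and the directions are uniformly independent. It suffices to write $\mathbf V_i=(V_1,V_2)$ as a combination of them with coefficients at least $c$. This is immediate for crossings and corners. For the tap, sum, unloader, and loader, the combinations are

$$(1+\kappa)(1,0)+(-\kappa,1),\qquad \tfrac1{12}(12,5)+\tfrac7{12}(0,1),$$

$$\tfrac{V_1+2V_2}{29}(5,12)+\tfrac{12V_1-5V_2}{29}(2,-1),\qquad(\gamma+\tfrac12)(0,1)+\tfrac12(2,-1).$$

At a fold, the constraints say that $u=\xi_1-\psi(\xi_2)\ge0$ and $v=\xi_2-y\ge0$. Then $\mathbf V_i\cdot(\boldsymbol\xi-\boldsymbol\zeta_i)\ge u+v/2$, while $|\boldsymbol\xi-\boldsymbol\zeta_i|\le u+2v$. ∎

The *height* of a point is the sum of its coordinates. By (a), height increases by at least $\frac15$ along each link. We number the network agents $1,\dots,N_0$ by nondecreasing height. A priority order is *compatible* if $j$ has priority over $i$ for every link $j\to i$.

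## 4. Optimal Trajectories in a Network

### 4.1 Boundary States

Let $K$ and $C_1$ be absolute integers, fixed in the proof below. We then choose a sufficiently large absolute integer $C_2$ and set

$$\delta=\Lambda^{-C_2N_0},\qquad\varepsilon=\delta^2,\qquad\eta_i=K^i\delta^{5/4}.$$

The number $\eta_i$ measures the error allowed at agent $i$. Since $m\le N_0$ and $\alpha\ge\Lambda^{-4}$, we may assume

$$K\eta_i\le\delta^{1/16}\cdot\delta\alpha^m\quad\text{for all }i.\tag{5}$$

For the spreader of a gate $g$ of width $r$, we put

$$A=2\delta\alpha^g,\qquad\gamma=\frac{3A}{C_1^3r^4}\le1 .\tag{6}$$

A slider is given the boundary states of the cubic

$$\mathbf c_j+\varepsilon\sqrt\gamma\,\sigma\,\mathbf n^\perp+\varepsilon^2\delta w\,\mathbf n,\tag{7}$$

where $\mathbf n,\gamma,w$ belong to its link. Every other agent is given the boundary states of $\mathbf c_i+\varepsilon^2\tilde{\mathbf z}_i$, where

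$$\tilde{\mathbf z}_i=\begin{cases}\beta\mathbf V_i+\delta\hat{\boldsymbol\zeta}_i+\eta_i\mathbf d&\text{for a relay or joint},\\ \beta\mathbf V_i+2A\,\mathbf n&\text{for a spreader}.\end{cases}\tag{8}$$

Here $\hat{\boldsymbol\zeta}_i$ is a smoothing of $\boldsymbol\zeta_i$ at scale $\ell=\delta^{3/10}$. To obtain it, compose $\boldsymbol\zeta_i$ with $t\mapsto\operatorname{clip}((t-\ell)/(1-2\ell))$ and convolve with a standard mollifier supported in $(-\ell/2,\ell/2)$. Lemma 2(b) gives

$$\delta|\hat{\boldsymbol\zeta}_i-\boldsymbol\zeta_i|\le C\delta^{13/10}\le\eta_i/4,\qquad\delta|\hat{\boldsymbol\zeta}_i^{(4)}|\le C\delta^{1/10},\qquad\|\tilde{\mathbf z}_i\|_{C^2}\le C.\tag{9}$$

Near each endpoint, $\hat{\boldsymbol\zeta}_i$ is constant and equals the endpoint value of $\boldsymbol\zeta_i$. Hence, these boundary states depend on the evaluation only through the known numbers $f_g(0)$ and $f_g(1)$.

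We call boundary data *admissible* if each coordinate is within $\varepsilon^3$ of the value just specified. Admissible dyadic data with $O(N_0\log\Lambda)$ bits per coordinate can be computed from the circuit in polynomial time.

For admissible data, let $\boldsymbol\pi_i$ be the cubic whose boundary states are the discrepancies, so that $\|\boldsymbol\pi_i\|_{C^2}\le C\varepsilon^3$. For each agent other than a slider, we write

$$\mathbf p_i=\mathbf c_i+\boldsymbol\pi_i+\varepsilon^2\mathbf z_i .$$

Then $\mathbf z_i$ has the boundary states of $\tilde{\mathbf z}_i$. The integral $\int\ddot{\boldsymbol\pi}_i\cdot\ddot{\mathbf z}_i$ depends only on these states, so Problem 1 minimizes $\int|\ddot{\mathbf z}_i|^2$. By (9), there is an absolute constant $M$ such that $\|\mathbf z_i\|_\infty\le M$ whenever $\int|\ddot{\mathbf z}_i|^2\le\int|\ddot{\tilde{\mathbf z}}_i|^2$.

### 4.2 Constrained Solution

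**Theorem 1 (Circuit Simulation).** For admissible data and a compatible order, the boundary positions are strictly separated and every run succeeds. In each run, $\|\mathbf p_i-\mathbf c_i\|_\infty\le C\varepsilon$ and $E_i\le C\varepsilon^2$ for all agents, and $\|\mathbf z_i\|_\infty\le M$ for all agents other than sliders. Moreover, there is an evaluation of the circuit such that every joint satisfies

$$|\mathbf z_i-\beta\mathbf V_i-\delta\boldsymbol\zeta_i|\le K\eta_i/8\quad\text{on }[0,1].\tag{10}$$

Every relay satisfies the same bound for the component along its link.

*Proof.* We use induction along the priority order. The output of a spreading gate is defined when its spreader is reached, in such a way that $\mathbf n\cdot\mathbf z_i=\gamma\beta+\delta w$ holds exactly for the outgoing signal $w$. The signals entering an agent, and their bounds in Lemma 2(b), depend only on spreaders already treated.

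By Lemma 2(a), an agent that stays within $C\varepsilon$ of its site clears all unlinked agents of higher priority. In particular, a slider follows (7) plus $\boldsymbol\pi_j$, which is its unique unconstrained minimizer. Now let $i$ be any other agent.

*Step 1: The constraints.* For each link $j\to i$, with data $\mathbf n_j,\gamma_j,w_j$, the safety constraint is $G_j\ge0$, where

$$G_j(t,\mathbf z)=\frac{|\mathbf c_i+\boldsymbol\pi_i(t)+\varepsilon^2\mathbf z-\mathbf p_j(t)|^2-1}{2\varepsilon^2}.$$

Let $|\mathbf z|\le2M$. If $j$ is a slider, expanding the square gives

$$G_j=\mathbf n_j\cdot\mathbf z-\delta w_j+\tfrac12\gamma_j\sigma^2+O(\varepsilon).$$

Otherwise, $G_j=\mathbf n_j\cdot(\mathbf z-\mathbf z_j)+O(\varepsilon)$, and by induction $\mathbf n_j\cdot\mathbf z_j$ is within $K\eta_j/8\le\eta_i/8$ of $\gamma_j\beta+\delta w_j$. Since $\gamma_j=\mathbf n_j\cdot\mathbf V_i$, both cases give

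$$\big|G_j(t,\mathbf z)-\mathbf n_j\cdot(\mathbf z-\beta\mathbf V_i)+\delta w_j\big|\le\eta_i/4 .\tag{11}$$

Call $\tilde{\mathbf z}\in H^2$ a *comparison function* if it has the required boundary states, $|\tilde{\mathbf z}|\le2M$, and $G_j(t,\tilde{\mathbf z})\ge\eta_i/2$ for all $t$ and all links $j\to i$. The function (8) is one. For relays and joints, this follows from (9), (11), and Lemma 2. For a spreader, it follows from (5), (11), and $\delta w_j=Af_a\le A$.

Thus, the boundary positions are strictly separated, a minimizer exists, and every minimizer $\mathbf z$ satisfies $|\mathbf z|\le M$. The bounds on $\mathbf p_i$ and $E_i$ follow.

*Step 2: A variational inequality.* Let $\tilde{\mathbf z}$ be a comparison function and $\mathbf e=\mathbf z-\tilde{\mathbf z}$. For $s\in[0,1]$ and smooth $0\le\phi\le1$,

$$G_j(t,\mathbf z-s\phi\mathbf e)=(1-s\phi)G_j(t,\mathbf z)+s\phi\,G_j(t,\tilde{\mathbf z})-\tfrac12\varepsilon^2s\phi(1-s\phi)|\mathbf e|^2 .$$

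This is nonnegative because $9M^2\varepsilon^2\le\eta_i$. Hence, $\mathbf z-s\phi\mathbf e$ is feasible, and optimality gives $\int\ddot{\mathbf z}\cdot(\phi\mathbf e)''\le0$. When $\tilde{\mathbf z}$ is smooth, integration by parts yields

$$\int\ddot{\mathbf e}\cdot(\phi\mathbf e)''+\int\phi\,\tilde{\mathbf z}^{(4)}\cdot\mathbf e\le0 .\tag{12}$$

For a relay or spreader, we replace the transverse component of the comparison function by that of $\mathbf z$. In each use below, the result is bounded by $2M$, and the lower bound on $G_j$ from (11) is unchanged. Then $\mathbf e$ is parallel to $\mathbf n$, and (12) holds for the scalar components along $\mathbf n$.

*Step 3: Joints and relays.* Use the comparison function (8). At a joint, (11) shows that $\boldsymbol\xi=(\mathbf z-\beta\mathbf V_i+\eta_i\mathbf d)/\delta$ satisfies $\mathbf n_j\cdot\boldsymbol\xi\ge w_j$. By (9), $\mathbf e=\delta(\boldsymbol\xi-\boldsymbol\zeta_i)+O(\eta_i)$. Therefore, (4) gives

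$$\mathbf V_i\cdot\mathbf e\ge c|\mathbf e|-C\eta_i .$$

At a relay, the same inequality holds because $\mathbf n\cdot\mathbf e\ge-C\eta_i$ and the load is $1$ or $17/13$.

By (1) and (9), it follows that $\tilde{\mathbf z}_i^{(4)}\cdot\mathbf e\ge c(|\mathbf e|-C\eta_i)$. Hence, (12) implies (2) with $\gamma=c$ and $\omega=C\eta_i$. Lemma 1 gives $|\mathbf e|\le C\eta_i$. This constant does not depend on $K$, so a sufficiently large absolute $K$ gives (10).

*Step 4: Spreaders.* Let $y=\mathbf n\cdot\mathbf z-\gamma\beta$ and define $f_g=y/A$. The outgoing signal is then $2\alpha^gf_g=y/\delta$, as required. We must show that $f_g$ obeys Definition 2.

We have $f_g(0)=f_g(1)=2$. Let $\theta\in(0,\frac18]$ be an absolute constant, chosen below. By (5), we may assume $\eta_i\le\theta A$. Then (11) gives $f_g\ge f_a-\theta$.

Consider any smooth $q$ with the boundary states of the constant $2$ such that

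$$f_a+\theta\le q\le2,\qquad A|q^{(4)}|\le\gamma .$$

By (11), $\gamma\beta+Aq$ is the component along $\mathbf n$ of a comparison function. Its fourth derivative lies in $[11\gamma,193\gamma]$. The error $e=A(f_g-q)$ is at least $-2Aq$, so $e\ge|e|-4Aq$. Thus, (12) implies (2) with $\omega=772Aq$.

Fix $C_1\ge1544C_0$. By Lemma 1, $\|e\|_\infty\le S:=C_1A$. By (6), the corresponding length is $\rho=C_1r$. Taking $q\equiv2$ in (3) gives $|\dot y|\le S/\rho=A/r$, so $f_g$ is $(1/r)$-Lipschitz.

Finally, suppose that $f_a$ vanishes on $[t-Dr,t+Dr]\subset[0,1]$. Choose $q$ with values in $[\theta,2]$, equal to $\theta$ within distance $Dr/2$ of $t$ and to $2$ beyond distance $Dr$, with $|q^{(4)}|\le C(Dr)^{-4}$. This $q$ is allowed once $D$ is a sufficiently large absolute constant. Then (3) gives

$$|e(t)|^2\le CA^2\big(\theta+\exp(-D/(2C_1))\big).$$

We fix $\theta$ small and $D$ large so that the right side is at most $A^2/64$. Then $f_g(t)\le\theta+\frac18\le\frac14$. ∎

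## 5. Lower Bounds

### 5.1 The Number of Arcs

**Theorem 2 (Exponentially Many Arcs).** Under Assumption 1, for every $k\ge1$ there is an instance with $N\le Ck$ agents and $O(k)$-bit coordinates that has the following properties. Every run succeeds. In every run, two specified agents are strictly separated at each time $l2^{-k}$, $l=0,\dots,2^k$, and touch between any two consecutive such times. These properties persist when each boundary coordinate is changed by at most $2^{-Ck}$.

*Proof.* Let $T(y)=1-|2y-1|$, and let $f=T^{k+1}-\frac12$, where the power denotes iteration. We compute $f$ and apply a final folding gate. This takes $m=O(k)$ gates with $\Lambda=2$, each reading only the two preceding functions. Thus, $N_0=O(k)$. We round the data to within $\varepsilon^3/2$, which leaves room for the stated perturbations, and use any compatible order. By Theorem 1, every run succeeds.

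Let $i$ be the last fold. Let $j$ and $j'$ be its sliders with directions $[4,-3]$ and $[2,1]$, respectively. Let $I_l$ be the set of $t\in[0,1]$ with $|t-l2^{-k-1}|\le2^{-k-3}$. On $I_l$, we have $f\le-\frac14$ for even $l$ and $f\ge\frac14$ for odd $l$.

The fold receives the signal $y=\alpha^mf$. For $y<0$ we have $[4,-3]\cdot\boldsymbol\zeta_i=|y|$, and for $y>0$ we have $[2,1]\cdot\boldsymbol\zeta_i\ge y$. By (5), (10), and (11), it follows that $G_j>0$ on the even intervals and $G_{j'}>0$ on the odd intervals.

Suppose that $G_j>0$ throughout some odd interval as well. Then only the column constraint can be active there, and its gradient is $(0,1)+O(\varepsilon)$. Let $\mathbf a=(-2,1)$, and let $\phi\ge0$ be a fixed smooth bump rescaled to that interval. The variation $\mathbf z_i+s\phi\mathbf a$ is feasible for small $s>0$. Since $\mathbf a\cdot\mathbf z_i=-\beta+O(\delta)$, optimality gives

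$$0\le\int(\mathbf a\cdot\ddot{\mathbf z}_i)\,\ddot\phi=\int(\mathbf a\cdot\mathbf z_i)\,\phi^{(4)}\le\big(-12+C\delta2^{4k}\big)\int\phi<0 .$$

This is a contradiction. Hence, $i$ and $j$ touch in every odd interval. ∎

The contact set therefore has at least $2^k$ components. Any method that lists the arcs needs $2^{\Omega(N)}$ steps on these inputs, whose length is $O(N^2)$.

### 5.2 Feasibility and Energy

Deciding the truth of a quantified Boolean formula $\Phi=Q_1x_1\cdots Q_nx_n\,\varphi(x)$ is PSPACE-complete [18]. Next, we use spreading gates to eliminate its quantifiers. Put $B=16D+1$ and $r_k=B^{-k}/2$.

**Lemma 3 (Quantifier Elimination).** From $\Phi$, one can compute in polynomial time a circuit whose evaluations all satisfy $f_m\le\frac12$ and the following. If $\Phi$ is false, then $f_m\equiv\frac12$. If $\Phi$ is true, then $f_m(t)\le-\frac14$ for $|t-\frac12|\le r_1/4$.

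*Proof.* Define $s_0=t-\frac12$ and $s_k=|s_{k-1}|-r_k$. We associate with each word $x\in\{0,1\}^k$ a time $\tau_x$ such that $s_k=\pm(t-\tau_x)$ on $J_x=[\tau_x-r_k,\tau_x+r_k]$. The empty word has time $\frac12$. Given $\tau_x$, let $\tau_{x0}$ and $\tau_{x1}$ be the points of $J_x$ where $s_k$ equals $-r_{k+1}$ and $r_{k+1}$, respectively. Then $J_{x0},J_{x1}\subset J_x$, and $s_{k+1}$ has the required form on each.

Let $\Phi_k(x)\in\{0,1\}$ be the truth value of the formula that remains when the first $k$ variables are set to $x$. For $k=n,\dots,0$, we construct $F_k:[0,1]\to[0,1]$ such that

$$F_k(t)=\Phi_k(x)\quad\text{whenever }x\in\{0,1\}^k\text{ and }|t-\tau_x|\le r_{k+1}.\tag{13}$$

Suppose that $x\in\{0,1\}^n$ and $|t-\tau_x|\le r_{n+1}$. Then $t$ is within $\sum_{j>k}r_j\le r_k/2$ of $\tau_{x_1\cdots x_k}$, so $\operatorname{clip}(2s_{k-1}(t)/r_k)=x_k$. We obtain $F_n$ by evaluating $\varphi$ on these clipped functions, using $\min$, $\max$, and $y\mapsto1-y$.

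Now suppose that $F_k$ is available and $Q_k=\exists$. Let

$$U_k=\operatorname{clip}(1-|s_k|/r_{k+1}),\qquad f=\min\{F_k,U_k\},$$

and let $W$ be the output of a spreading gate of width $16r_k$ applied to $f$. Fix $x\in\{0,1\}^{k-1}$ and $|t-\tau_x|\le r_k$. There are two cases.

1. If $\Phi_k(xb)=1$ for some bit $b$, then $f(\tau_{xb})=1$ and $|t-\tau_{xb}|\le2r_k$. Hence, $W(t)\ge\frac78-\frac18=\frac34$.
2. Otherwise, $f$ vanishes on $J_x$, because within $J_x$ the function $U_k$ is supported within $r_{k+1}$ of $\tau_{x0}$ and $\tau_{x1}$. By the choice of $B$, $J_x$ contains $[t-16Dr_k,t+16Dr_k]$. Hence, $W(t)\le\frac14$.

Thus, $F_{k-1}=\operatorname{clip}(2W-\frac12)$ satisfies (13). If $Q_k=\forall$, we apply this construction to $1-F_k$ and subtract the result from $1$. Clipping keeps every spreading input in $[0,1]$.

Finally, put $f_m=\frac12-\min\{F_0,U_0\}$, with $U_0$ given by the same formula. The claimed properties follow from (13). The number of gates is linear in the size of $\Phi$, and $\Lambda=4B^{n+1}$ suffices. ∎

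**Theorem 3 (PSPACE-Hardness).** Under Assumption 1, one can compute from $\Phi$, in polynomial time, two instances with rational data that have the following properties.

(a) In the first, every run succeeds. Its total energy is at most $2^{-N}$ if $\Phi$ is true and at least $1$ if $\Phi$ is false. In either case, some jointly planned collision-free motion has total energy at most $2^{-N}$.

(b) In the second, every run succeeds if $\Phi$ is true, and every run fails if $\Phi$ is false.

*Proof.* Build the network for Lemma 3, with admissible data and a compatible order. Translate it so that the output agent $P$ has site $(-1,0)$. Write $A=\delta\alpha^m$ and $u=t-\frac12$. By (5) and Theorem 1, in every run,

$$\mathbf p_P=\big(-1+\varepsilon^2(\beta+Af_m+\chi),\ O(\varepsilon^2)\big),\qquad|\chi|\le A/50 .\tag{14}$$

Let $\beta_3$ be the cubic Taylor polynomial of $\beta$ at $\frac12$. By (1),

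$$0\le\beta-\beta_3\le8u^4\le2u^2.$$

We add agents $P'$ and $Z$ with the boundary states of the cubics

$$\bar{\mathbf p}_{P'}=\big(1+\varepsilon^2(\beta_3+A/8),\,0\big),\qquad\bar{\mathbf p}_Z=\big(\varepsilon^2\beta_3,\,4\varepsilon u\big).$$

Agent $Z$ has the lowest priority. Agent $P'$ is clear of the network, so it follows its cubic and does not affect the network. The agents other than $Z$ use total energy at most $CN_0\varepsilon^2$. The agents $P$ and $P'$ form a door through which $Z$ tries to pass.

Any point $(\varepsilon^2\beta_3,y)$ strictly clears $P'$. By (14), its squared distance from $P$, minus $1$, is at least

$$y^2-C\varepsilon^2|y|-2\varepsilon^2\big(2u^2+Af_m+A/50\big).\tag{15}$$

For $y=4\varepsilon u$, this is at least $\varepsilon^2(12u^2-2Af_m-A/20)$, because $\varepsilon/A$ is small. It is therefore positive for $|u|\ge r_1/4$. In particular, the boundary positions are strictly separated.

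*Suppose that $\Phi$ is true.* By Lemma 3, the last expression is also positive for $|u|\le r_1/4$. Hence, $Z$ follows its cubic, and the total energy is at most $CN_0\varepsilon^2\le2^{-N}$.

*Suppose that $\Phi$ is false.* The horizontal distance between $P$ and $P'$ is always at most $2-\varepsilon^2A/3$, and their vertical distance is $O(\varepsilon^2)$. Thus, they are always less than $2$ apart.

Agent $Z$ starts below the line through their centers and ends above it, so it lies on this line at some time. It cannot lie between them, so at that time it is at least $\frac32$ from $\bar{\mathbf p}_Z$. The difference $\mathbf e=\mathbf p_Z-\bar{\mathbf p}_Z$ belongs to $H^2_0$, and $\ddot{\mathbf e}$ is orthogonal to the acceleration of any cubic. Therefore,

$$E_Z\ge\tfrac12\int|\ddot{\mathbf e}|^2\ge\tfrac12\|\mathbf e\|_\infty^2>1 .$$

A feasible detour does exist. Add to $\bar{\mathbf p}_Z$ a fixed smooth curve with zero boundary states, defined in three parts. It descends the vertical axis from the origin to $(0,-1)$ during $[0,\frac14]$. It then follows the circle of radius $\sqrt2$ about $(1,0)$, through the right half-plane, to $(0,1)$. It descends the axis to the origin during $[\frac34,1]$. The middle part clears all agents by a constant margin. The other parts are feasible because $|y|\ge4\varepsilon|u|\ge\varepsilon$ there, and (15) increases with $|y|$ in this range. Hence, the run succeeds, with $E_Z\le C$.

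For the joint plan, keep the network trajectories and add $(\varepsilon^2\phi,0)$ to both $\bar{\mathbf p}_Z$ and $\bar{\mathbf p}_{P'}$. Here $\phi\ge0$ is a fixed bump supported in $(0,1)$ and equal to $1$ for $|u|\le\frac14$. This shift exceeds the possible overlap of $Z$ with $P$, which is $O(\varepsilon^2A)$ and occurs only for $|u|<r_1/4$. The total energy remains at most $CN_0\varepsilon^2$. This proves (a).

For (b), add a stationary agent $P''$ at $(0,\frac32)$, with priority over $Z$. If $\Phi$ is true, the cubic of $Z$ remains feasible. If $\Phi$ is false, all sides of the triangle $PP'P''$ are shorter than $2$ at all times. Agent $Z$ starts outside this triangle and ends inside it, so it must meet a side. Every point of a side is less than $1$ from a vertex, so $Z$ has no feasible trajectory. ∎

### 5.3 Goal Assignment and Priority Order

So far, we have prescribed the goals and priorities. In [1], each agent has a neighborhood consisting of the agents within a sensing horizon $h$. Goals are selected by minimizing the total unconstrained energy over each neighborhood. Priority goes to the agent with the larger neighborhood, with ties broken by energy and then by index. These rules do not avoid our instances.

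**Theorem 4 (Consistency with the Framework).** Theorems 2 and 3 remain true if each instance includes a horizon $h$, the terminal states form an unassigned set of goals, and the assignment and order are those produced by the rules of [1] at $t=0$.

*Proof.* Place the output site at $(-1,0)$, and call the agents constructed so far *core agents*. They start within an integer distance $L=O(N_0)$ of the origin. The network sites have height at most $-1$. When present, $Z$, $P'$, and $P''$ start at heights $0$, $1$, and $\frac32$, up to $O(\varepsilon)$.

Let $\mathbf a=[1,1]$ and $h=CL^2$, with $C$ large. We add idle agents, each at rest on its own goal, at the points

$$-\Big(h+\frac{l}{10\sqrt2}\Big)\mathbf a+2l\,\mathbf a^\perp\quad(l=5,\dots,20L),\qquad\Big(h+\frac1{2\sqrt2}\Big)\mathbf a ,$$

rounded to within $\varepsilon^3$. All core agents are neighbors of one another.

The distance from the $l$-th idle agent to a core agent of height $H$ is

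$$h+\frac{H+l/10}{\sqrt2}+O(L^2/h+\varepsilon).$$

They are therefore neighbors if $H\le-l/10-0.01$, and they are not if $H\ge-l/10+0.01$. Similarly, the only core neighbors of the last idle agent are $P'$ and $P''$, when present.

Height increases by at least $\frac15$ along each link, so neighborhood size strictly decreases along it. Moreover, $Z$ is the only core agent with no idle neighbor. Hence, the resulting order is compatible and places $Z$ last among the core agents. These are the only properties of the order used above.

The core minimizers stay within a constant distance of their starting points, so they never approach the idle agents. The idle agents therefore remain at rest and change none of the minimizers. The total number of agents is still $O(N_0)$, so the energy bound $2^{-N}$ still holds for large $C_2$.

Finally, each agent's intended goal has unconstrained cost $O(\varepsilon^2)$. Every other goal is at distance at least $\frac12$, and all boundary velocities are $O(\varepsilon)$, so every other goal costs at least $c$. The intended assignment is thus the unique optimum in every neighborhood, and no conflict or ban occurs. ∎

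## 6. Conclusion

We showed that a fixed priority order does not make exact energy-optimal trajectory generation tractable in the worst case. The arc-by-arc solution of [1] can have exponential length. Changing the representation of the trajectories does not remove the difficulty, since deciding whether they exist and estimating their energy are both PSPACE-hard.

Our instances rely on nonzero boundary velocities and exponentially small clearances. They do not rule out algorithms whose running time is polynomial in the inverse of a collision tolerance, and we have not shown membership in PSPACE. It remains open whether the lower bounds hold for rest-to-rest motion, and whether jointly optimal trajectories can also require exponentially many evenly spread contacts.
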